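# NEAR-LINEAR ALGORITHMS FOR MULTICUTS AND INTEGRAL MULTIFLOWS IN RINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a ring with $n$ vertices and $K$ terminal pairs, we find a maximum integral multiflow in $O(K+n\log n)$ time and a minimum multicut in $O(K+n\log\log n)$ time. Both algorithms are deterministic and strongly polynomial. The multiflow algorithm also computes the optimal fractional value as a function of a common shift of all the capacities. For that task its running time is optimal in the linear decision tree model.

**Keywords.** Maximum integral multiflow, multicut, ring networks, parametric optimization, cyclic staffing.

## 1. Introduction

Consider a graph or digraph with positive integral capacities and $K\ge1$ pairs $(s_k,t_k)$ of distinct vertices. The maximum integral multiflow problem (IMFP) asks for integral flows from $s_k$ to $t_k$ that jointly respect the capacities and have the largest total value. The multicut problem (MCP) asks for a set of edges or arcs of least total capacity that meets every path from $s_k$ to $t_k$, for every $k$. Both are already NP-hard in undirected trees [10].

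We study these problems in a *ring* with $n$ vertices, that is, in an undirected cycle or in a cycle directed clockwise. The first case reduces to the second. In a directed ring, let $p_k$ be the path from $s_k$ to $t_k$ and let $u_a$ be the capacity of arc $a$. The two problems are

$$\max\Big\{\sum_k f_k:\ \sum_{k:\,a\in p_k}f_k\le u_a\ \ \forall a,\quad f\in\mathbb N^K\Big\},$$

$$\min\Big\{\sum_{a\in X}u_a:\ X\cap p_k\ne\emptyset\ \ \forall k\Big\}.$$

We write $u_{\min}$ and $u_{\max}$ for the extreme capacities. Running times count comparisons and arithmetic operations, including integer division, on numbers of $O(\log(nu_{\max}))$ bits.

Bentz, Costa, Létocart and Roupin [3] solved MCP in rings in $O(n^2)$ time. Their main theorem states that IMFP is polynomial in rings. Its proof is a binary search on the total flow, with a totally unimodular system to solve at each step. They obtained linear time when all the capacities are equal. Myung also gave polynomial algorithms for the two problems [19], and linear-time algorithms for the different problem of routing prescribed demands in an undirected ring [18].

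Once redundant pairs are removed, IMFP is a packing program with circular ones in its rows. Such programs were studied by Bartholdi, Orlin and Ratliff [2] in connection with cyclic staffing. The algorithms of Karp and Orlin [15] and of Hochbaum and Levin [14] take $O(n^2\log n)$ time on programs with $O(n)$ rows and columns. Hartmann and Orlin [12] reach $O(n^2)$ for a class of cyclic staffing problems.

One can instead keep the binary search and treat each step as a negative cycle test. Such tests now take near-linear time for integral weights [5, 7] and almost-linear time for real weights [11]. In planar digraphs they take $O(n\log n)$ time [20], but the digraph arising here need not be planar. Even with a test as fast as the planar one, this approach gives only $O(K+n\log n\log(nu_{\max}))$.

We solve IMFP in $O(K+n\log n)$ time and MCP in $O(K+n\log\log n)$ time. To our knowledge, both bounds improve on all earlier ones for arbitrary capacities.

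The multiflow algorithm does not search on the total flow. It lowers all the capacities by $u_{\min}$ and then raises them together. We show that an optimal flow can follow this process without ever decreasing on any commodity, and that a saturated arc can be kept saturated. At most $n$ steps are therefore needed.

Parametric pivoting for circular ones goes back to [15]. Its implementation with dynamic trees is modelled on the planar algorithms of Klein [16] and Erickson [8], and monotone pivoting is familiar from linear complementarity [6]. The new ingredient is a parameter and a family of bases for which the pivots are monotone in rings.

Section 2 puts the instance in a convenient form. Section 3 reduces MCP to at most five planar shortest cycle problems, and then proves our main result, the bound for IMFP. Section 4 computes the optimum for every common shift of the capacities, gives a matching lower bound for that task, and applies the result to cyclic staffing and to multicuts of bounded size.

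## 2. Simplifications and reductions

As observed in [3], an undirected instance is equivalent to the directed instance that contains both $(s_k,t_k)$ and $(t_k,s_k)$ for each $k$. We therefore assume that the ring is directed.

**Unrolling the ring.** Number the vertices clockwise modulo $n$, and let arc $a$ go from vertex $a-1$ to vertex $a$. Vectors and sets indexed by vertices or arcs are extended periodically to $\mathbb Z$. Write $(s,t]$ for the set of arcs $\{s+1,\dots,t\}$. A *copy* of $p_k$ is an interval $(s,t]$ with $s\equiv s_k$, $t\equiv t_k \pmod n$ and $0<t-s<n$.

**One commodity per vertex.** For $j\in\mathbb Z$, let

$$e(j)=\min\{t:\ (s,t]\text{ is a copy of some }p_k\text{ and }s\ge j\},\qquad P_j=(j,e(j)].$$

We call $P_j$ the *window* of $j$. The function $e$ is nondecreasing, $e(j+n)=e(j)+n$, and $j<e(j)<j+2n$. Put $h(a)=\min\{j:e(j)\ge a\}$. Then $a\in P_j$ if and only if $h(a)\le j<a$.

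To compute $e$, keep the shortest path starting at each vertex and take suffix minima over two periods. Record also a pair attaining each minimum. A further scan gives $h$. All this takes $O(K+n)$ time.

From now on, a *flow* is a periodic vector $f\ge0$, where $f_j$ is the amount sent along $P_j$. Its value and its load on arc $a$ are

$$|f|=\sum_{j=0}^{n-1}f_j,\qquad \ell_a(f)=\sum_{h(a)\le j<a}f_j .$$

A window that passes twice over an arc of the ring thus counts twice in its load. A flow is *feasible* if no load exceeds the corresponding capacity.

This is equivalent to the original instance. Every copy $(s,t]$ of a path contains the window $P_s$, and every window contains a copy of the path recorded for it. Flow can therefore be moved from paths to windows, or back, in $O(K+n)$ time. The move preserves value and integrality and increases no load. For the same reason, a set of arcs is a multicut if and only if it meets every window.

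**Rounding.** We use the rounding of partial sums from [2].

**Lemma 1.** *Let $f$ be feasible for nonnegative integral capacities, and suppose that $|f|$ is an integer. An integral feasible flow of the same value can be found in $O(n)$ time.*

*Proof.* Define $x_j$, $j\in\mathbb Z$, by $x_0=0$ and $x_{j+1}=x_j+f_j$. Put $\hat f_j=\lfloor x_{j+1}\rfloor-\lfloor x_j\rfloor\ge0$. Since $x_{j+n}=x_j+|f|$, the vector $\hat f$ is periodic and has value $|f|$. The constraint $x_a\le x_{h(a)}+u_a$ implies $\lfloor x_a\rfloor\le\lfloor x_{h(a)}\rfloor+u_a$, that is, $\ell_a(\hat f)\le u_a$. □

## 3. Near-linear algorithms for general rings

We begin with MCP, for which we use the following result of Mozes, Nikolaev, Nussbaum and Weimann [17], made deterministic by Erickson, Fox and Lkhamsuren [9]: *a shortest directed cycle in a simple planar digraph with $N$ vertices and nonnegative arc lengths can be found in $O(N\log\log N)$ time.*

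We confine an optimal multicut to a neighbourhood of the best multicut through one fixed arc. This idea comes from the study of extremal polygons [4], and the exchange in Lemma 2 is the one used for Monge graphs in [1].

Call $(j,a)$ a *link* if $j<a\le e(j)$. Since $e$ is nondecreasing,

$$(j,a)\text{ is a link and }j\le j'<a'\le a\quad\Longrightarrow\quad (j',a')\text{ is a link}.\tag{1}$$

Consecutive elements of a multicut, viewed as a subset of $\mathbb Z$, form a link. Conversely, let $(z_t)_{t\in\mathbb Z}$ be any sequence with

$$z_{t+1}\le e(z_t)\ \text{ for all }t,\qquad z_t\to\pm\infty\ \text{ as }t\to\pm\infty.\tag{2}$$

For every $j$ there is a $t$ with $z_t\le j<z_{t+1}$, and then $z_{t+1}\in P_j$. So the residues of the $z_t$ form a multicut.

A *ladder* from $i$ to $j\ge i$ is a sequence $i=z_0<\dots<z_L=j$ whose consecutive terms form links. Its weight is $u_{z_1}+\dots+u_{z_L}$. Ladders always exist, since every $(a,a+1)$ is a link. A ladder is *best* if it has minimum weight and, subject to this, the fewest links. Denote that number of links by $\lambda(i,j)$. Every segment of a best ladder is best.

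**Lemma 2.** *If $i\le i'\le j'\le j$, then $\lambda(i',j')\le\lambda(i,j)$.*

*Proof.* Property (1) is invariant under reflection, and ladders with the same ends are compared through their interior terms only. It is therefore enough to treat the case $i'=i$.

Let $y_0,\dots,y_L$ and $z_0,\dots,z_{L+d}$ be best ladders from $i$ to $j$ and from $i$ to $j'$, and suppose that $d>0$. Then $L\ge1$. Take the largest $t\in\{0,\dots,L-1\}$ with $y_t\le z_{t+d}$; the index $0$ qualifies. We have

$$y_t\le z_{t+d}<z_{t+d+1}\le y_{t+1}.$$

The last inequality follows from the choice of $t$ if $t<L-1$, and from $j'\le j$ otherwise. By (1), the sequences

$$y_0,\dots,y_t,z_{t+d+1},\dots,z_{L+d}\qquad\text{and}\qquad z_0,\dots,z_{t+d},y_{t+1},\dots,y_L$$

are ladders ending at $j'$ and $j$. Their total weight is that of $y$ and $z$, so both have minimum weight. The first has only $L$ links, which contradicts the choice of $z$. □

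Fix a best ladder $0=y_0<\dots<y_L=n$, and extend it by $y_{t+L}=y_t+n$. For $0\le t\le L-2$, the pair $(y_t,y_{t+2})$ is not a link, since otherwise $y_{t+1}$ could be dropped.

**Lemma 3.** *Some minimum multicut consists of arcs $0<z_0<\dots<z_{c-1}\le n$ with $L-3\le c\le L+1$ and $y_{t-1}<z_t<y_{t+3}$ for $0\le t<c$.*

*Proof.* List the arcs of a minimum multicut in $(0,n]$, and replace this ladder by a best ladder $z_0,\dots,z_{c-1}$ with the same ends. The link $(z_{c-1},z_0+n)$ is unchanged, so we still have a minimum multicut. Now $\lambda(z_0,z_t)=t$, and Lemma 2 gives $c-1\le\lambda(0,n)=L$.

Clearly $z_0>y_{-1}$. If $z_t\le y_{t-1}$ for some $t\ge1$, Lemma 2 gives $t\le\lambda(0,y_{t-1})=t-1$, which is impossible.

Next, $z_0\le y_2$. Otherwise $L>2$, and (1) applied to the link $(z_{c-1}-n,z_0)$ would make $(y_0,y_2)$ a link. Hence, if $z_t\ge y_{t+3}$, then $t+3\le L$ and Lemma 2 gives $t\ge\lambda(y_2,y_{t+3})=t+1$. This too is impossible.

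Finally, if $c\le L-4$, then $z_{c-1}<y_{c+2}\le y_{L-2}<y_L<z_0+n$. By (1), $(y_{L-2},y_L)$ would be a link. □

**Proposition 1.** *In a ring, a minimum multicut can be found deterministically in $O(K+n\log\log n)$ time.*

*Proof.* Compute $y$ from the lexicographic recurrence

$$D(0)=(0,0),\qquad D(a)=(u_a,1)+\min\{D(j):\max(0,h(a))\le j<a\}\quad(1\le a\le n).$$

Both ends of the range are nondecreasing in $a$, so a double-ended queue gives all the minima in $O(n)$ time (compare [13]).

For each of the at most five values $c\ge1$ allowed by Lemma 3, build a digraph $H_c$ as follows. Let $I_t=\{y_{t-1},y_{t-1}+1,\dots,y_{t+3}\}$ for $0\le t<c$, and let $I_c=I_0+n$. The vertices are the pairs $(t,a)$ with $a\in I_t$, where $(c,a)$ is identified with $(0,a-n)$. For $0\le t<c$, the vertex $(t,a)$ has

- an arc of length $0$ to $(t,a-1)$, if $a-1\in I_t$;
- an arc of length $u_a$ to $(t+1,\min\{e(a),\max I_{t+1}\})$, if $e(a)\ge\min I_{t+1}$.

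There are at most $4(y_{c+2}-y_{-1})+c=O(n)$ vertices. Draw the sets $I_t$ on consecutive radial segments of an annulus. The arcs from one segment to the next follow a nondecreasing map, so they can be drawn without crossings. Thus $H_c$ is planar, and subdividing its arcs makes it simple.

Every directed cycle of $H_c$ uses arcs of the second kind. Repeat the cycle indefinitely in both directions and list the second coordinates of the tails of these arcs, adding $n$ for each turn around the annulus. The sequence satisfies (2), so it gives a multicut whose weight is at most the length of the cycle.

Conversely, take the multicut of Lemma 3 and put $z_c=z_0+n$. From $(t,z_t)$ one reaches $(t+1,z_{t+1})$ by an arc of length $u_{z_t}$ followed by arcs of length $0$. For this $c$, the digraph $H_c$ therefore has a cycle whose length is the optimum of MCP.

It follows that a shortest cycle over all the $H_c$ gives a minimum multicut. The result of [9, 17] yields the time bound. □

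We now turn to IMFP. Recall that $P_j$ starts just after arc $j$. The next lemma shows that a nonzero feasible flow is optimal as soon as every window it uses starts just after a saturated arc.

**Lemma 4.** *Let $f$ be feasible for positive real capacities $v_a$. Suppose that there is a nonempty periodic set $S$ such that $\ell_a(f)=v_a$ for $a\in S$ and $f_j=0$ for $j\notin S$. Then $f$ has maximum value among all feasible fractional flows.*

*Proof.* For $a\in S$, let $\psi(a)$ be the least element of $S$ that is at least $h(a)$. Then $\psi(a)\le a$, and $f_j=0$ for $h(a)\le j<\psi(a)$. Hence every feasible flow $g$ satisfies

$$\sum_{\psi(a)\le j<a}g_j\ \le\ v_a\ =\sum_{\psi(a)\le j<a}f_j.\tag{3}$$

Since $v_a>0$, we have $\psi(a)<a$. Iterate $\psi$ until a residue modulo $n$ repeats. This gives $a_0>a_1>\dots>a_r=a_0-qn$, with $a_{i+1}=\psi(a_i)$ and $q\ge1$. Summing (3) over $a_0,\dots,a_{r-1}$ gives $q|g|\le q|f|$. □

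To preserve this condition while all the capacities grow, we need a flow that is supported on $S$ and loads all the arcs of $S$ equally. Define

$$\sigma_S(j)=\begin{cases}e(j)&\text{if }j\in S,\\ j-1&\text{if }j\notin S.\end{cases}$$

This induces a map of $\mathbb Z/n\mathbb Z$ into itself, which has at least one cycle. For such a cycle $Z$, let $\chi$ be the indicator vector of $Z\cap S$, and put

$$m=|Z\cap S|,\qquad w=\frac1n\sum_{j\in Z}\big(\sigma_S(j)-j\big).$$

Thus $\chi$ is a flow of value $m$, and $w$ is an integer.

**Lemma 5.** *We have $\ell_a(\chi)=w+1$ for $a\in Z\setminus S$, and $\ell_a(\chi)=w$ for every other arc. If $S\neq\emptyset$, then $w\ge0$ and $m\ge1$. If $Z\subseteq S$, then $w\ge1$.*

*Proof.* Follow $Z$ on the ring. From a vertex $j\in S$, walk clockwise along $P_j$. From a vertex $j\notin S$, walk counterclockwise along arc $j$. This closed walk winds $w$ times around the ring. On every arc, the number of clockwise traversals minus the number of counterclockwise traversals is therefore $w$.

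For arc $a$, the first number is $\ell_a(\chi)$. The second is $1$ if $a\in Z\setminus S$, and $0$ otherwise. This proves the formula.

Taking $a\in S$ gives $w\ge0$. If $m=0$, taking $a\in Z$ would give $w=-1$. If $Z\subseteq S$, all the terms defining $w$ are positive. □

In Algorithm 1, the current capacity of arc $a$ is $u_a+\mu$, and $r_a$ is its unused part.

**Algorithm 1** Max_integral_multiflow_rings

**Ensure:** A maximum integral flow for the capacities $u$.

1. $\mu:=-u_{\min}$; $f:=0$; $r_a:=u_a-u_{\min}$ for all $a$; $S:=\{a:r_a=0\}$.
2. Choose a cycle $Z$ of $\sigma_S$, with its $\chi$, $m$ and $w$.
3. $\varepsilon:=\min\{r_a:a\in Z\setminus S\}$, or $\varepsilon:=\infty$ if $Z\subseteq S$.
4. If $w\ge1$ and $\mu+w\varepsilon\ge0$, set $\delta:=\lfloor -m\mu/w\rfloor$ and return the rounding of $f+\frac{\delta}{m}\chi$ given by Lemma 1.
5. $f:=f+\varepsilon\chi$; $\mu:=\mu+w\varepsilon$; $r_a:=r_a-\varepsilon$ for all $a\in Z\setminus S$.
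6. Add to $S$ one arc $a\in Z\setminus S$ with $r_a=0$, and go to Step 2.

**Theorem 1.** *In a ring with arbitrary positive integral capacities, a maximum integral multiflow can be found deterministically in $O(K+n\log n)$ time.*

*Proof.* **Termination.** If $Z\subseteq S$, then $w\ge1$ and $\varepsilon=\infty$, so the algorithm stops. Every iteration that does not stop enlarges $S$, which is initially nonempty. There are thus at most $n$ iterations, including those with $\varepsilon=0$.

**Invariant.** At Step 2, the quantities $f$, $r$ and $\mu$ are integral, and

$$\ell_a(f)+r_a=u_a+\mu\ \ \forall a,\qquad f,r\ge0,\qquad r=0\text{ on }S,\qquad f=0\text{ outside }S.\tag{4}$$

This holds initially. By Lemma 5, (4) is preserved if Step 5 is performed with any real $t\in[0,\varepsilon]$ in place of $\varepsilon$. The value actually used is an integer, and Step 6 also preserves (4).

**Optimality.** By the test in Step 4, $\mu<0$ at the start of every iteration. In the last iteration, $t^*=-\mu/w$ therefore lies in $[0,\varepsilon]$. A step of length $t^*$ gives (4) for the flow $f+t^*\chi$ and the original capacities. By Lemma 4, the fractional optimum is

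$$F^*=|f|+mt^*.$$

Since $0\le\delta/m\le t^*$, the flow $f+\frac\delta m\chi$ is feasible. Since $|f|$ is an integer, its value is $|f|+\delta=\lfloor F^*\rfloor$. Its rounding is thus a maximum integral flow.

**Implementation.** We use the dynamic trees of Sleator and Tarjan [21]. They maintain a rooted forest with a fixed number of numerical labels per vertex, and support each of the following in $O(\log n)$ amortized time:

- finding a root, cutting a vertex from its parent, or linking a root to a vertex of another tree;
- reading or changing a label;
- on the path from a vertex to its root, summing a label, locating its minimum, or adding a constant to it.

Each component of the digraph $j\to\sigma_S(j)$ on $\mathbb Z/n\mathbb Z$ contains exactly one cycle. Omit one arc of each cycle and store the remaining forest. If $\rho$ is a root, the cycle of its component is the tree path from $\sigma_S(\rho)$ to $\rho$. In Step 2 we use the tree containing vertex $0$.

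Vertex $j$ has four labels: the displacement $\sigma_S(j)-j$, the indicator of $j\in S$, a key, and a counter $T_j$. The key is $r_j$ for $j\notin S$ and $\infty$ for $j\in S$. The counter is initially zero.

Two path sums give $w$ and $m$. A path minimum gives $\varepsilon$ and the arc $a$ of Step 6. Step 5 subtracts $\varepsilon$ from the keys on the path and adds $\varepsilon$ to the counters. The flow is kept implicitly. Indeed, $j$ enters $S$ when $T_j=u_j-u_{\min}$, so $f_j=T_j-(u_j-u_{\min})$ for $j\in S$.

In Step 6, only the image of $a$ changes, and $a$ lies on the cycle. If $a\ne\rho$, cut $a$ from its parent and link $\rho$ to $\sigma_S(\rho)$. The link is allowed because $\sigma_S(\rho)$ lies in the subtree of $a$. Now $a$ is the root. Update its labels, and link it to $e(a)\bmod n$ if that vertex lies in another tree. Otherwise, the new arc leaving $a$ is the omitted arc of a cycle. In both cases the forest has the required form.

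Each iteration uses $O(1)$ tree operations. Initialization and reading off the final flow use $O(n)$ more, so the total time is $O(n\log n)$. Section 2 adds $O(K+n)$.

Finally, each execution of Step 5 decreases $\sum_a r_a$ by at least $\varepsilon$, so the step lengths sum to at most $nu_{\max}$. As $m\le n$ and $w<2n$, all the numbers have $O(\log(nu_{\max}))$ bits. □

When the capacities are equal, $S$ contains every arc from the start. There is a single iteration and no dynamic tree is needed, so we recover the linear bound of [3] for that case. For their example with three arcs of capacity $5$ and three paths of length $2$, we get $m=3$, $w=2$ and $\delta=\lfloor15/2\rfloor=7$.

## 4. The case of uniformly shifted capacities

For real $\mu\ge-u_{\min}$, let $F(\mu)$ be the maximum value of a fractional multiflow for the capacities $u_a+\mu$. By linear programming duality, $F$ is the minimum of finitely many affine functions, so it is concave and continuous. For integral $\mu$, scaling and Lemma 1 show that the optimum of IMFP is $\lfloor F(\mu)\rfloor$, as was proved in [3].

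**Theorem 2.** *In a ring with positive integral capacities, $F$ has at most $n$ linear pieces and its breakpoints are integers. The pieces can be listed in order in $O(K+n\log n)$ time.*

*Moreover, there are maximum fractional multiflows $f(\mu)$ in which the flow of every commodity is a nondecreasing function of $\mu$. They are integral at the breakpoints. For any given integer $\mu\ge-u_{\min}$, the multiflow $f(\mu)$ can be computed with $O(K+n\log n)$ operations.*

*Proof.* Run Algorithm 1 with Step 4 replaced by "stop if $\varepsilon=\infty$", and keep track of $|f|$. The invariant (4) and the time bound are unchanged.

An iteration with $w\ge1$ and $\varepsilon>0$ covers the shifts $\mu+wt$, $0\le t\le\varepsilon$. These intervals are consecutive, their finite ends are integers, and their union is $[-u_{\min},\infty)$. On such an interval, Lemma 4 gives

$$F(\mu+wt)=|f+t\chi|=|f|+mt$$

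whenever $\mu+wt>-u_{\min}$. By continuity, the equality also holds at $-u_{\min}$. Merging consecutive intervals with the same slope $m/w$ gives the pieces of $F$.

For each shift, take the flow $f+t\chi$ from the first interval containing it. It is obtained by stopping the algorithm in that iteration, and it is integral at the ends of the interval. No step decreases a coordinate of the flow. Moving each window's flow to its recorded pair preserves these properties. □

**Proposition 2.** *Sorting $N$ distinct positive integers reduces in $O(N)$ time to listing the breakpoints of $F$ in order, for a directed ring with $3N$ arcs and $2N$ pairs.*

*Proof.* For each integer $b_i$, take three consecutive arcs of capacities $1$, $b_i+2$ and $1$. Add one path on the first two arcs and one on the last two. Different triples share no path, so

$$F(\mu)=\sum_{i=1}^N\min\{2+2\mu,\ b_i+2+\mu\}.$$

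The breakpoints are exactly the $b_i$. □

To list the pieces, our algorithm only adds, subtracts and compares capacities, and multiplies by integers determined by the earlier comparisons. It is therefore a linear decision tree algorithm. Sorting requires $\Omega(N\log N)$ steps in that model, so the term $n\log n$ in Theorem 2 is optimal there.

We give two applications. The first is the cyclic staffing problem of [2], for unit costs and shifts made of consecutive periods. Periods are arcs, and shifts are paths.

**Corollary 1.** *Let $p_1,\dots,p_K$ be paths covering all the arcs of a directed ring, and let $d_a$ be nonnegative integers. The program*

$$\min\Big\{\sum_k g_k:\ \sum_{k:\,a\in p_k}g_k\ge d_a\ \ \forall a,\quad g\in\mathbb N^K\Big\}$$

*can be solved with $O(K+n\log n)$ operations.*

*Proof.* We may assume that $d=\max_a d_a\ge1$. Every feasible solution has value at least $d$. A vector $g\in\mathbb N^K$ of sum $T$ is feasible if and only if

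$$\sum_{k:\,a\notin p_k}g_k\le T-d_a\qquad\text{for all }a.$$

The complement of $p_k$ is the path from $t_k$ to $s_k$. Compute $F$ for these complementary paths and the capacities $u_a=d+1-d_a$.

By scaling and Lemma 1, a solution of integral value $T\ge d$ exists if and only if $F(T-d-1)\ge T$. On each piece of $F$ this is a linear inequality, so the least such $T$ is found in $O(n)$ time. Then compute $f(T-d-1)$, scale it to value $T$, and round it. □

**Corollary 2.** *In a ring, the minimum weight of a multicut with at most $c$ arcs (infinite if there is none) can be computed for all $c\in\{1,\dots,n\}$ in total time $O(K+n\log n)$.*

*Proof.* Let $\gamma(c)$ be the minimum of $\sum_a u_ax_a$ over the real vectors $x\ge0$ with $\sum_a x_a=c$ and $\sum_{a\in p_k}x_a\ge1$ for all $k$. By duality,

$$\gamma(c)=\sup_{\mu\ge-u_{\min}}\big(F(\mu)-c\mu\big).$$

Since the slopes of $F$ are sorted, one scan gives $\gamma(1),\dots,\gamma(n)$.

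If $\gamma(c)$ is finite, let $X_a$ be the partial sums of an optimal $x$. For each $\theta\in[0,1)$, the integral vector $\lfloor X_a+\theta\rfloor-\lfloor X_{a-1}+\theta\rfloor$ is feasible, by the argument of Lemma 1. Its average over $\theta$ is $x$, so one of these vectors is optimal.

Thus $\gamma(c)$ is the least weight of a multicut made of $c$ arcs, repetitions being allowed. The required value is $\min_{1\le c'\le c}\gamma(c')$. □

## 5. Concluding remarks

First, when there are few pairs, each stretch of the ring without terminals can be replaced by its lightest arc, as in [3]. With $\nu=\min\{n,2K\}$, the bounds become $O(n+K+\nu\log\nu)$ for IMFP and $O(n+K+\nu\log\log\nu)$ for MCP.

Second, Theorem 1 and Corollary 1 concern packing and covering programs with unit objective whose *columns* are circular intervals. The slower methods of [2, 3, 14, 15] also handle arbitrary circular intervals in the *rows*. We do not claim our bound in that generality.

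Finally, Proposition 2 applies to the whole function $F$ and gives no lower bound for a single instance. We leave open whether IMFP or MCP can be solved in linear time in rings with arbitrary capacities.
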